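\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\def\R{\mathbb R}
\def\D{\mathbf D}
\def\one{\mathbf 1}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cK{\mathcal K}
\def\cP{\mathcal P}
\def\cU{\mathcal U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{An exact worst-case master stability function\\ for time-dependent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For networks of $N$ identical $n$-dimensional oscillators whose links vary arbitrarily in time, we determine the largest growth rate of linearized transverse perturbations of the synchronous state. The synchronous motion may lie on any compact invariant set, and the coupling may be partial or nonlinear. For the class of symmetric coupling matrices with nontrivial spectrum in a given interval, this rate equals the best bound provided by a quadratic Lyapunov function built from a metric for one oscillator. Thus dissipativity, the usual sufficient condition, is also necessary for exponential stability over this class. The identity holds for every $N\ge n+1$ if weights of both signs are allowed, and in the limit $N\to\infty$ for nonnegative weights. It extends to directed networks subject to a norm bound. For periodic orbits, we show that the quadratic bound is approached, as $N\to\infty$, merely by permuting the oscillators on a fixed homogeneous graph, such as a periodic lattice or a typical random regular graph. For Stuart--Landau oscillators on undirected networks, the Benjamin--Feir condition $c_1c_2\ge-1$ is replaced by $|c_1c_2|\le1$.
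\end{abstract}

\section{Introduction}

Let a single oscillator be governed by
\begin{equation}\label{local}
\dot x=f(x),\qquad x\in\R^n,\quad n\ge2,
\end{equation}
and let $\cA$ be a compact invariant set of its flow $\varphi_t$, for instance a limit cycle or a chaotic attractor. We connect $N$ copies of (\ref{local}) by links that change in time:
\begin{equation}\label{net}
\dot x^{(i)}=f(x^{(i)})+\sum_{j=1}^N d_{ij}(t)\,h(x^{(j)}),\qquad i=1,\dots,N.
\end{equation}
Here $f,h:\R^n\to\R^n$ are $C^2$. The matrix $\D(t)=(d_{ij}(t))$ includes the coupling strength and satisfies $\D(t)\one=0$, where $\one=(1,\dots,1)^\top$. Every $x\in\cA$ then gives a synchronous solution $\one\otimes\varphi_tx$.

Let $A$ and $L$ be the Jacobian matrices of $f$ and $h$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$, and let $\hat\D$ be the restriction of $\Pi\D$ to $\one^\perp$. To first order, the deviations of the oscillators from their mean satisfy
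\begin{equation}\label{var}
\dot y=\bigl[I\otimes A(\varphi_tx)+\hat\D(t)\otimes L(\varphi_tx)\bigr]y,
\qquad y\in\one^\perp\otimes\R^n .
\end{equation}
In this paper, stability of synchrony always means stability of (\ref{var}). Suppose that we know the spectral range of the network, or even its graph, but not how it is rewired. When is stability guaranteed? How fast can perturbations grow when it is not?

For a constant network the answer is the master stability function of Pecora and Carroll \cite{PC}. One diagonalizes $\hat\D$ and studies the $n$-dimensional equation $\dot w=(A+\lambda L)w$ for each eigenvalue $\lambda$. This reduction survives when the matrices $\D(t)$ commute \cite{Boc,ZS}, an assumption also made in the recent explicit criterion of \cite{Jet}. Fast switching can be treated by averaging \cite{SBR}. See \cite{Gho} for a survey. For general time dependence, the modes of (\ref{var}) do not separate, and the standard tool is a quadratic Lyapunov function \cite{WC,BBH}. Medvedev \cite{Med} called a coupling matrix dissipative when its reduced matrix has a negative definite symmetric part. He applied this notion to time-dependent, partial and nonlinear coupling, and to nonperiodic attractors.

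Such conditions are generally regarded as conservative. Although \cite{Med} presents dissipativity as necessary too, this fails for a fixed network, because a stable matrix need not have a negative definite symmetric part. Moreover, a linear system can be stable under arbitrary switching and have no quadratic Lyapunov function at all \cite{DM}.

We show that for time-dependent networks the quadratic method loses nothing, provided that the metric for the single oscillator is chosen optimally. Theorem~\ref{class} proves this for all symmetric networks with spectrum in an interval, and for a class of directed networks. The result is a master stability function that requires neither commutativity nor separation of time scales. Theorem~\ref{graph} shows that a single large homogeneous graph is already enough, if the oscillators may exchange places on it. For periodic orbits this concerns the growth rate of each large network. For general invariant sets it concerns estimates that are uniform in $N$.

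Several earlier ideas are related to ours. In robust control, conservative quadratic tests are known to become exact when the system is replaced by many interacting copies of itself \cite{BFT,KS}. In distributed optimization, semidefinite bounds have been derived for networks with a prescribed spectral range, with numerical evidence that they are often tight \cite{SVL,CH}. State-dependent metrics come from contraction theory \cite{LS}, and Gaussian waves on graphs were used in \cite{CGHV}. What we add is exactness along arbitrary invariant sets, and the realization of the worst case by nonnegative weights and by relabeling one graph.

Section~\ref{analysis} contains the theorems and their proofs, and Section~\ref{gen} gives some extensions. In Section~\ref{example} we compute the criterion for Stuart--Landau oscillators. We find oscillators that synchronize on every commuting family of undirected networks with a spectral gap, but can be desynchronized by permuting them on a ring.

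\section{The analysis}\label{analysis}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let $\cF$ be a bounded set of $N\times N$ matrices with zero row sums. A \emph{schedule} is a piecewise constant function $\D(t)\in\cF$. Let $\rho(t,\cF)$ be the supremum of $|y(t)|/|y(0)|$ over all schedules, all $x\in\cA$ and all nonzero solutions of (\ref{var}). It is submultiplicative in $t$, so the \emph{worst-case exponent}
\[
\chi(\cF)=\lim_{t\to\infty}t^{-1}\log\rho(t,\cF)
\]
exists. Synchrony is exponentially stable, uniformly in $x$ and in the schedule, exactly when $\chi(\cF)<0$.

A \emph{metric} is a continuous map $H$ from $\cA$ to the real symmetric positive definite $n\times n$ matrices whose orbital derivative $\dot H(x)=\frac{d}{dt}H(\varphi_tx)|_{t=0}$ exists and is continuous.

\begin{df}\label{dfdiss}
A matrix $\D$ is \emph{dissipative with rate $\gamma$} in the metric $H$ if, everywhere on $\cA$,
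\begin{equation}\label{diss}
I\otimes(\dot H+HA+A^\top H-2\gamma H)+\hat\D\otimes HL+\hat\D^\top\otimes L^\top H\le0 .
\end{equation}
We denote by $\Lambda(\cF)$ the infimum of the $\gamma$ for which all $\D\in\cF$ are dissipative with rate $\gamma$ in a common metric.
\end{df}

For $H=I$, symmetric $L$ and $\gamma<0$, this is the sufficient condition of \cite[Section 3D]{Med}, written in an orthonormal basis of $\one^\perp$. Under (\ref{diss}), the quantity $e^{-2\gamma t}y^\top(I\otimes H)y$ does not increase. Therefore
\begin{equation}\label{easy}
\rho(t,\cF)\le C_He^{\gamma t},\qquad \chi(\cF)\le\Lambda(\cF),
\end{equation}
where $C_H$ depends only on $H$.

For a compact set $\Sigma\subset\mathbb C$, let $\Lambda(\Sigma)$ be the infimum of the $\gamma$ for which some metric satisfies
\begin{equation}\label{msf}
\dot H+H(A+\lambda L)+(A+\lambda L)^*H\le2\gamma H
\qquad\text{on }\cA,\ \text{for all }\lambda\in\Sigma .
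\end{equation}
If $\hat\D$ is normal, then (\ref{diss}) is (\ref{msf}) with $\Sigma$ equal to the spectrum of $\hat\D$. The inequalities (\ref{msf}) do not involve $N$. They are linear in $H$, and they need to be checked only at the extreme points of the convex hull of $\Sigma$.

Fix $0\le a<b$ and put $c=(a+b)/2$, $r=(b-a)/2$. We consider two classes $\cF_N$ of matrices with zero row sums.
\begin{itemize}
\item \emph{Symmetric class:} $\hat\D$ is symmetric with spectrum in $\Sigma=[-b,-a]$.
\item \emph{Directed class:} $\|\hat\D+cI\|\le r$. Here $\Sigma=\{\lambda:|\lambda+c|\le r\}$.
\end{itemize}
Let $\cF_N^+$ consist of the matrices in $\cF_N$ with zero column sums and nonnegative off-diagonal entries. In the symmetric class these are the negative Laplacians of ordinary weighted undirected graphs.

\begin{thm}\label{class}
For either class and every compact invariant set $\cA$,
\[
\chi(\cF_N)=\Lambda(\Sigma)\quad\text{for all }N\ge n+1,
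\qquad\text{and}\qquad
\lim_{N\to\infty}\chi(\cF_N^+)=\Lambda(\Sigma).
\]
\end{thm}

The proof follows the covariance of the perturbation over the population. Let $\D$ have zero row and column sums. Arrange the vectors $y^{(i)}$ as the columns of an $n\times N$ matrix $Y$, so that $Y\one=0$. Then (\ref{var}) reads $\dot Y=AY+LY\D^\top$, and the matrices
\begin{equation}\label{PM}
P=N^{-1}YY^\top,\qquad M=N^{-1}Y\D^\top Y^\top
\end{equation}
satisfy
\begin{equation}\label{cov}
\dot P=\cG_{\varphi_tx}(P,M),\qquad
\cG_x(P,M):=A(x)P+PA(x)^\top+L(x)M+M^\top L(x)^\top .
\end{equation}
This equation is linear in the pair $(P,M)$. When the available pairs form a convex cone, duality gives a Lyapunov function that is linear in $P$, hence quadratic in $y$.

Call a nonzero closed convex cone $\cK$ of pairs of real $n\times n$ matrices \emph{admissible} if the following hold for some constant $\beta$, all $(P,M)\in\cK$ and all $C\in\R^{n\times n}$:
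\[
P=P^\top\ge0,\qquad \|M\|\le\beta\tr P,\qquad (CPC^\top,CMC^\top)\in\cK .
\]
The \emph{base} $\cK_1=\{(P,M)\in\cK:\tr P=1\}$ and the set $\cU=\{U:(I,U)\in\cK\}$ are compact and convex. The set $\cU$ contains a scalar matrix $uI$. Indeed, take $(P,M)\in\cK$ and $v$ with $v^\top Pv=1$, and add the pairs obtained from $C=e_kv^\top$, $k=1,\dots,n$.

With $\cK$ we associate the \emph{model system}
\begin{equation}\label{model}
\dot Z=A(\varphi_tx)Z+L(\varphi_tx)Z\,U(t),\qquad Z\in\R^{n\times n},\quad U(t)\in\cU .
\end{equation}
Let $\chi(\cK)$ be its worst-case exponent over $x\in\cA$ and piecewise constant $U$.

A \emph{path} is a Lipschitz function $P(t)$, together with a measurable $M(t)$, such that $(P,M)\in\cK$ and (\ref{cov}) hold almost everywhere. Sums of paths over the same $x$ are paths. Each solution of (\ref{model}) gives a path $(ZZ^\top,ZUZ^\top)$. The choice $U\equiv uI$, $Z(0)=I$ gives a path with $P^0(t)>0$ for all $t$. Adding a small multiple of it makes any path positive definite.

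\begin{lem}\label{dual}
If $\cK$ is admissible and $\gamma>\chi(\cK)$, there is a metric $H$ such that
\begin{equation}\label{strict}
\tr\bigl[(\dot H(x)-2\gamma H(x))P+H(x)\cG_x(P,M)\bigr]<0
\qquad\text{on }\cA\times\cK_1 .
\end{equation}
\end{lem}

\begin{proof}
Replacing $A$ by $A-\gamma I$, we may assume $\gamma=0$. Choose $T$ such that $|Z(T)|\le\frac12|Z(0)|$ for all solutions of (\ref{model}). By approximation in $L^1$, this also holds for measurable $U$.

\emph{Step 1. Every path satisfies}
\begin{equation}\label{quarter}
\tr P(T)\le\tfrac14\tr P(0).
\end{equation}
It suffices to consider paths with $P(t)>0$. Solve $\dot Z=(A+LMP^{-1})Z$ with $Z(0)=P(0)^{1/2}$. Then $ZZ^\top$ and $P$ satisfy the same linear equation, so they coincide. Hence $U=Z^{-1}MZ^{-\top}$ belongs to $\cU$, and $MP^{-1}Z=ZU$. Thus $Z$ solves (\ref{model}), which gives (\ref{quarter}).

\emph{Step 2. A metric along one orbit segment.}
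Fix $x$. We claim that there are a symmetric $C^1$ matrix function $H(t)$ on $[0,T]$ and a number $s>0$ such that
\begin{equation}\label{segment}
\tr\bigl[H'(t)P+H(t)\cG_{\varphi_tx}(P,M)\bigr]<0\ \text{ on }[0,T]\times\cK_1,
\qquad H(0)<sI<H(T).
\end{equation}
These conditions, including $s>0$, say that a linear image of $(H,s)$ lies in an open convex cone. Suppose that they cannot be met. The Hahn--Banach theorem then gives a finite measure $\nu\ge0$ on $[0,T]\times\cK_1$, matrices $P_0,P_T\ge0$ and a number $\varrho\ge0$, not all zero, such that
\[
\int\tr[H'P+H\cG(P,M)]\,d\nu+\tr[(H(0)-sI)P_0]+\tr[(sI-H(T))P_T]-\varrho s=0
\]
for all $H$ and $s$. The coefficient of $s$ gives $\tr P_T=\tr P_0+\varrho$.

Let $\bar P$ and $\bar M$ be the time marginals of $P\,d\nu$ and $M\,d\nu$, extended by zero to $\R$. In the sense of distributions,
\[
\bar P'=\cG_{\varphi_tx}(\bar P,\bar M)+P_0\delta_0-P_T\delta_T .
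\]
The right side is a finite measure, so $\bar P$ has a bounded density. So does $\bar M$, because $\|M\|\le\beta\tr P$. The density of $\bar P$ is therefore Lipschitz on $[0,T]$, with end values $P_0$ and $P_T$. Since $\cK$ is a closed convex cone, the pair of densities lies in $\cK$ almost everywhere. It is thus a path.

Now (\ref{quarter}) forces $P_0=P_T=0$ and $\varrho=0$. Gronwall's inequality gives $\tr\bar P=0$, that is, $\nu=0$. This contradiction proves the claim.

We normalize $s=1$. For a nonzero solution of $\dot w=(A+uL)w$, the function $w^\top H(t)w$ decreases and is positive at $t=T$. Hence $H(t)>0$ on $[0,T]$.

\emph{Step 3. Patching.}
With $s=1$, conditions (\ref{segment}) are open in $x$ and convex in $H$. A finite partition of unity on $\cA$ gives solutions $H^x(t)$ that are continuous in $(x,t)$ together with their $t$-derivatives. Put
\[
H(x)=\int_0^TH^{\varphi_{-t}x}(t)\,dt .
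\]
Then $H(\varphi_\tau x)=\int_{-\tau}^{T-\tau}H^{\varphi_{-t}x}(t+\tau)\,dt$, so
\[
\dot H(x)=\int_0^T(H^{\varphi_{-t}x})'(t)\,dt+H^x(0)-H^{\varphi_{-T}x}(T).
\]
The last two terms have a negative definite sum. Write the first inequality in (\ref{segment}) for the point $\varphi_{-t}x$ at time $t$, and integrate over $t$. This yields (\ref{strict}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}]
In both classes $\hat\D=-cI+rR$ with $\|R\|\le1$. A real contraction is a convex combination of orthogonal matrices, and these can be taken symmetric if the contraction is symmetric. Since (\ref{diss}) is affine in $\hat\D$, it follows from (\ref{msf}). Hence
\[
\chi(\cF_N^+)\le\chi(\cF_N)\le\Lambda(\Sigma).
\]

Let $\cK$ be the admissible cone defined by
\[
\begin{pmatrix}rP&M+cP\\ (M+cP)^\top&rP\end{pmatrix}\ge0,
\]
with the additional condition $M=M^\top$ in the symmetric class. Then $\cU$ consists of the matrices $-cI+rR$, where $R$ is an $n\times n$ contraction, symmetric in the symmetric class. For $w\in\mathbb C^n$ and $\lambda\in\Sigma$, the pair $(\operatorname{Re}ww^*,\operatorname{Re}\lambda ww^*)$ lies in $\cK$. For these pairs (\ref{strict}) gives (\ref{msf}). By Lemma~\ref{dual}, $\Lambda(\Sigma)\le\chi(\cK)$.

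\emph{Signed weights.} For $N\ge n+1$, take an $n\times N$ matrix $V$ with $VV^\top=I$ and $V\one=0$. Given $U=-cI+rR$, the matrix $\D=-c\Pi+rV^\top R^\top V$ lies in $\cF_N$ and satisfies $V\D^\top=UV$. So $Y=ZV$ embeds (\ref{model}) in (\ref{var}), and $\chi(\cK)\le\chi(\cF_N)$. This proves the first assertion.

\emph{Nonnegative weights.} Fix an integer $j\ge1$. By \cite{SZ}, for all sufficiently large $N$ there are unit vectors $g_1,\dots,g_N\in\R^n$ over which every polynomial of degree at most $j+1$ has the same average as over the sphere. The matrix $G=(g_1,\dots,g_N)$ satisfies $G\one=0$ and $GG^\top=(N/n)I$. For orthogonal $R$ define
\[
(\mathbf K_R)_{il}=\frac{(1+g_l^\top Rg_i)^j}{N\alpha_j},
\]
where $\alpha_j$ is the spherical average of $(1+g^\top e_1)^j$.

By the choice of the points, $\mathbf K_R$ is doubly stochastic, hence a contraction. It is symmetric when $R$ is. By the same property and rotational symmetry,
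\[
G\mathbf K_R^\top=\theta RG,\qquad \theta=\frac{j}{j+n-1}.
\]
Here $\theta$ is the mean of $s\in[-1,1]$ for the weight $(1+s)^j(1-s^2)^{(n-3)/2}$. Convex combinations give a matrix $\mathbf K_R$ with these properties for every contraction $R$. Then
\[
\D=-cI+r\mathbf K_R+aN^{-1}\one\one^\top\in\cF_N^+,
\qquad G\D^\top=(-cI+\theta rR)G .
\]
Taking $Y=ZG$ gives $\chi(\cF_N^+)\ge\chi_\theta$, where $\chi_\theta$ is the exponent of the model system with $r$ replaced by $\theta r$.

It remains to compare $\chi_\theta$ with $\chi(\cK)$. Fix $x$, $t$ and $R(\cdot)$, and let $\Phi(z)$ be the propagator of (\ref{model}) with $U=-cI+zrR$. It is entire in $z$. For $|z|\le2$ we have $\|\Phi(z)\|\le e^{Ct}$. For $z\in[-\theta,\theta]$ and any $\gamma>\chi_\theta$ we have $\|\Phi(z)\|\le C_\gamma e^{\gamma t}$. The constants do not depend on $x$, $t$ or $R(\cdot)$.

Let $\omega_\theta$ be the harmonic measure of $[-\theta,\theta]$ at $z=1$ in the slit disc $\{|z|<2\}\setminus[-\theta,\theta]$. The function $\log\|\Phi(z)\|$ is subharmonic. Applying the maximum principle and letting $t\to\infty$ gives
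\[
\chi(\cK)\le\omega_\theta\chi_\theta+(1-\omega_\theta)C .
\]
As $j\to\infty$, we have $\theta\to1$ and $\omega_\theta\to1$. This proves the second assertion.
\end{proof}

The networks in this proof were designed for the purpose. We now fix the graph and let only the positions of the oscillators change. The available coupling matrices are
\[
\cP(\D)=\{\pi\D\pi^\top:\ \pi\text{ a permutation matrix}\}.
\]
Condition (\ref{diss}) is invariant under relabeling, so $\Lambda(\cP(\D))=\Lambda(\{\D\})$. We write $\Lambda(\D)$ for this number.

\begin{df}\label{homog}
Let $\D_N$ be $N\times N$ matrices with zero row and column sums and $\sup_N\|\D_N\|<\infty$, where $N$ ranges over an infinite set. The sequence is \emph{homogeneous} if it satisfies (H1) and (H2), or if it satisfies (H3).
\begin{itemize}
\item[(H1)] For each fixed word $\mathbf W_N$ in $\D_N$ and $\D_N^\top$, there is a number $w$ such that $N^{-1}\sum_i|(\mathbf W_N)_{ii}-w|\to0$.
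\item[(H2)] For all real $n\times n$ matrices $S=S^\top$ and $E$, and all $\varepsilon>0$, the proportion of eigenvalues of
\[
B_N=I\otimes S+\hat\D_N\otimes E+\hat\D_N^\top\otimes E^\top
\]
lying within $\varepsilon$ of the largest one is bounded away from zero.
\item[(H3)] $\D_N$ commutes with a transitive group of permutations whose nonzero invariant subspaces in $\one^\perp$ have dimension at least $m_N$, where $m_N\to\infty$.
\end{itemize}
\end{df}

Condition (H1) says that most nodes look alike, and (H2) excludes isolated extreme eigenvalues. The Appendix verifies the definition for periodic lattices with any fixed translation-invariant coupling of finite range, for typical random regular graphs, and for Cayley graphs of nonabelian finite simple groups.

\begin{thm}\label{graph}
Let $\D_N$ be a homogeneous sequence.
\begin{itemize}
\item[(i)] Let $\cA$ be any compact invariant set. Suppose that $\rho(t,\cP(\D_N))\le Ce^{\gamma t}$ for all $t\ge0$ and all large $N$. Then for each $\gamma'>\gamma$ there are finitely many metrics such that every $\D_N$ with large $N$ is dissipative with rate $\gamma'$ in one of them.
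\item[(ii)] Let $\cA$ be a periodic orbit. Then
\[
\chi(\cP(\D_N))-\Lambda(\D_N)\to0 .
\]
More precisely, for each $\varepsilon>0$ there is $\tau>0$ such that, for all large $N$, some periodic schedule in $\cP(\D_N)$ with switching times at least $\tau$ apart gives (\ref{var}) a Floquet exponent with real part greater than $\Lambda(\D_N)-\varepsilon$.
\end{itemize}
\end{thm}

Part (i) is the converse of (\ref{easy}) for estimates uniform in $N$. The idea of the proof is to keep the cloud of perturbations $y^{(i)}$ nearly Gaussian. Such a cloud can be placed on the graph so as to produce any desired value of $M$ in (\ref{cov}), within a convex cone.

Let $\cK(\D_N)$ be the convex cone generated by the pairs (\ref{PM}) with $\D=\D_N$. It is admissible with $\beta=\sup_N\|\D_N\|$. For these pairs,
\[
\tr(SP+2EM)=N^{-1}y^\top B_Ny .
\]
Thus the largest eigenvalue of $B_N$ is the maximum of $\tr(SP+2EM)$ over the base of $\cK(\D_N)$. In particular, (\ref{strict}) for $\cK(\D_N)$ implies (\ref{diss}).

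Every subsequence has a further subsequence along which the bases converge in the Hausdorff metric. The limit is the base of an admissible cone $\cK$, which we call a \emph{limit cone}. The next two lemmas refer to such a subsequence. For a matrix $Y$ with $N$ columns, $\dist(Y,P)$ denotes the quadratic Wasserstein distance between the empirical distribution of its columns and the centered Gaussian law with covariance $P$.

\begin{lem}\label{cloud}
For each $(P,M)\in\cK$ there are $n\times N$ matrices $X_N$ with $X_N\one=0$ such that
\[
\dist\left(\begin{pmatrix}X_N\\ X_N\D_N^\top\end{pmatrix},\Gamma_N\right)\to0 .
\]
Here $\Gamma_N$ is a bounded sequence of $2n\times2n$ covariance matrices whose upper left and lower left blocks tend to $P$ and $M$.
\end{lem}

\begin{proof}
Let $X_N$ be centered Gaussian random matrices with $X_N\one=0$ and covariance operators $C_N$. Let $\xi_i\in\R^{2n}$ be the columns of the stacked matrix, $\Gamma_{N,i}$ their covariances, and $\Gamma_N$ the average of these covariances. Call $(P,M)$ \emph{realizable} if $X_N$ can be chosen so that
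\begin{equation}\label{real}
\|C_N\|=o(N),\qquad N^{-1}\sum_i|\Gamma_{N,i}-\Gamma_N|\to0,
\end{equation}
and the two blocks of $\Gamma_N$ tend to $P$ and $M$. The matrices $\Gamma_N$ are then bounded, because $\|\D_N\|$ is bounded.

The lemma holds for realizable pairs. Indeed, for Lipschitz $\phi$, the Gaussian Poincar\'e inequality bounds the variance of $N^{-1}\sum_i\phi(\xi_i)$ by $O(\|C_N\|/N)$. The variance of $N^{-1}\sum_i|\xi_i|^2$ is $O(\|C_N\|\tr C_N/N^2)$. Both tend to zero. By (\ref{real}), the corresponding means differ by $o(1)$ from the Gaussian integrals with covariance $\Gamma_N$. Weak convergence together with convergence of second moments is Wasserstein convergence. So the distance tends to zero in probability, and we may pick suitable samples.

Realizable pairs form a convex cone, since independent Gaussian matrices can be added. This cone is closed by a diagonal argument. It remains to show that it contains $\cK$.

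Assume (H1) and (H2), and fix $S$ and $E$. Choose $s$ with $B_N+sI\ge I$ for all $N$, and fix an integer $j$. Let $C_N$ be the multiple of $(B_N+sI)^{2j}$ with trace $N$. Then $\|C_N\|=O(1)$. Up to this normalization and an error $O(1/N)$, the matrix $\Gamma_{N,i}$ is a fixed linear combination of $i$th diagonal entries of words in $\D_N$ and $\D_N^\top$. By (H1), we obtain a realizable pair with $\tr P=1$ and
\[
\tr(SP+2EM)=\lim_N\frac{\tr[B_N(B_N+sI)^{2j}]}{\tr[(B_N+sI)^{2j}]} .
\]
By (H2), as $j\to\infty$ the right side tends to the limit of the largest eigenvalue of $B_N$. That limit is the maximum of $\tr(SP+2EM)$ over $\cK_1$. Since $S$ and $E$ are arbitrary, no hyperplane separates a point of $\cK_1$ from the realizable pairs with trace one.

Assume (H3). A pair in $\cK(\D_N)$ is a finite sum of pairs (\ref{PM}) coming from vectors $y_k$. Let $C_N$ be the average of $\sum_ky_ky_k^\top$ over the group. By transitivity, all $\Gamma_{N,i}$ are equal, and their two blocks form the given pair. Each eigenspace of $C_N$ is invariant under the group, so it has dimension at least $m_N$. Hence $\|C_N\|\le\tr C_N/m_N$. Apply this to pairs in $\cK(\D_N)$ converging to $(P,M)$.
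\end{proof}

\begin{lem}\label{track}
Let $(P,M)$ be a path in $\cK$ on $[0,T]$ with $M$ piecewise Lipschitz, and let $\eta>0$. There is $\tau>0$ with the following property. For all large $N$ and every $Y(0)$ with $Y(0)\one=0$, some schedule in $\cP(\D_N)$, made of steps of length at least $\tau$, gives
\[
\dist(Y(T),P(T))\le e^{C_0T}\dist(Y(0),P(0))+\eta .
\]
Here $C_0$ is a common bound for the norms of the matrices in (\ref{var}).
\end{lem}

\begin{proof}
Adding a small multiple of the path $P^0$ changes the two distances arbitrarily little. We may therefore assume $P(t)>0$ on $[0,T]$. For small $\tau$, partition $[0,T]$ into steps with lengths between $\tau$ and $2\tau$, so that the jumps of $M$ are partition points.

Consider a step $[t,t+s]$. Take $X_N$ from Lemma~\ref{cloud} for the pair $(P(t),M(t+))$. An optimal coupling of two empirical distributions of $N$ points is given by a permutation. Hence there is $\pi$ with
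\[
N^{-1/2}|Y(t)-X_N\pi^\top|\le\dist(Y(t),P(t))+o(1).
\]
Use the matrix $\pi\D_N\pi^\top$ during this step. The solution starting from $X_N\pi^\top$ arrives at
\[
\bigl[X_N+s(AX_N+LX_N\D_N^\top)\bigr]\pi^\top+O(s^2),
\]
where $A$ and $L$ are evaluated at $\varphi_tx$ and the error is measured in the norm $N^{-1/2}|\cdot|$.

By Lemma~\ref{cloud}, the distribution of the columns in brackets is within $o(1)$ of a Gaussian law with covariance
\[
P(t)+s\,\cG_{\varphi_tx}(P(t),M(t+))+O(s^2)=P(t+s)+O(s^2).
\]
The distance between centered Gaussian laws with covariances $P_1,P_2$ is at most $|P_1^{1/2}-P_2^{1/2}|$. The square root is Lipschitz on compact sets of positive definite matrices. Consequently,
\[
\dist(Y(t+s),P(t+s))\le e^{C_0s}\dist(Y(t),P(t))+O(s^2)+o(1).
\]
The constant in $O(s^2)$ does not depend on $N$ or $\tau$, and $o(1)$ refers to $N\to\infty$ with the partition fixed. The accumulated error is $O(\tau)+o(1)$. Choose $\tau$ small and then $N$ large.
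\end{proof}

Lemma~\ref{track} controls only a finite time interval, which is not enough for part (ii). We shall also use the theorem of Berger and Wang \cite{BW}. For a bounded set of matrices, the \emph{joint spectral radius} is the limit of the $k$th root of the supremum of the norms of products of length $k$. The theorem states that it equals the supremum, over all $k$ and all products of length $k$, of the $k$th root of the spectral radius.

\begin{proof}[Proof of Theorem~\ref{graph}]
(i) Let $\cK$ be a limit cone and let $Z$ solve (\ref{model}). Apply Lemma~\ref{track} to $P=ZZ^\top$, with initial data satisfying $\dist(Y(0),P(0))\to0$. Letting $N\to\infty$ and $\eta\to0$ gives $|Z(T)|\le Ce^{\gamma T}|Z(0)|$. Hence $\chi(\cK)\le\gamma$.

Lemma~\ref{dual} provides a metric satisfying (\ref{strict}) with rate $\gamma'$. The inequality is strict, so it holds for all bases near $\cK_1$. The set of limit bases is compact and is covered by finitely many such neighborhoods. Their union contains the base of $\cK(\D_N)$ for all large $N$.

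(ii) It suffices to prove the last assertion along each subsequence with a limit cone $\cK$. Indeed, if it failed for $N=N_j\to\infty$ with $\tau=1/j$, a subsequence of the $N_j$ would give a contradiction. By Lemma~\ref{dual}, $\limsup\Lambda(\D_N)\le\chi(\cK)$. Fix $\gamma<\chi(\cK)$. We construct periodic schedules with growth rate greater than $\gamma$. Let the period of $\cA$ be $1$, and fix $x\in\cA$.

\emph{Step 1. A path that reproduces itself.}
The time-one propagators of (\ref{model}) starting at $x$ have joint spectral radius $e^{\chi(\cK)}$. By the Berger--Wang theorem, some control $U$ on an interval $[0,k]$, with $k$ an integer, has a multiplier of modulus $e^{\gamma_1k}$ with $\gamma_1>\gamma$. Repeat $U$ periodically, and let $Z(t)$ be the complex solution starting from an eigenvector.

The function $P=\operatorname{Re}ZZ^*$ is the sum of the paths given by $\operatorname{Re}Z$ and $\operatorname{Im}Z$. For every positive multiple $T$ of $k$,
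\[
P(T)=\mu^2P(0),\qquad \mu=e^{\gamma_1T}.
\]
Normalize so that $P(0)=FF^\top$ with $F\in\R^{n\times n}$ and $|F|=1$. Below, $C$ denotes constants independent of $T$ and $N$.

\emph{Step 2. An eigenvalue of a compressed propagator.}
Take $T$ large and put $\eta=e^{-T^2/8}$. A standard Gaussian vector $\zeta\in\R^n$ satisfies $\mathbb E[|\zeta|^2;|\zeta|>T]=o(\eta^2)$. So for large $N$ there is an $n\times N$ matrix $G$, with columns $g_i$, such that
\[
G\one=0,\qquad |g_i|\le T,\qquad \dist(G,I)\le\eta .
\]
To obtain it, sample the truncated Gaussian in pairs $\pm g$, and add a zero column if $N$ is odd. Note that $|N^{-1}GG^\top-I|\le C\eta$.

Apply Lemma~\ref{track} with $Y(0)=FG$, and let $\Phi$ be the linear propagator of the resulting schedule. The column distributions of $\Phi(FG)$ and of $\mu FG$ are both within $e^{CT}\eta$ of the Gaussian law with covariance $P(T)$. Hence, for some permutation $\pi$,
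\[
N^{-1/2}|\Phi(FG)\pi-\mu FG|\le e^{CT}\eta .
\]
Define a linear map on $\R^{n\times n}$ by
\[
\Psi(F')=N^{-1}\Phi(F'G)\,\pi\,G^\top .
\]
Then $\|\Psi\|\le e^{CT}$ and $|\Psi(F)-\mu F|\le e^{CT}\eta$. The modulus of a determinant is the product of the singular values, so
\[
|\det(\Psi-\mu I)|\le e^{CT}\eta<(\mu/2)^{n^2}
\]
when $T$ is large. Thus $\Psi$ has an eigenvalue of modulus at least $\mu/2$. We fix $T$ so large that also $\mu/(2T^2)>e^{\gamma T}$. This fixes $\tau$, independently of $N$.

\emph{Step 3. Replacing the compression by permutations.}
Since $|g_i^\top g_l|\le T^2$ and $G\one=0$, the matrix
\[
\mathbf J=N^{-1}\bigl(\one\one^\top+T^{-2}G^\top G\bigr)
\]
is doubly stochastic. The map $Y\mapsto\Phi(Y)\pi\mathbf J$ sends $F'G$ to $T^{-2}\Psi(F')G$, and $G$ has rank $n$. So this map has spectral radius greater than $e^{\gamma T}$.

By Birkhoff's theorem, it is a convex combination of the maps $Y\mapsto\Phi(Y)\pi'$, where $\pi'$ runs over the permutations. The joint spectral radius of these maps therefore exceeds $e^{\gamma T}$. By the Berger--Wang theorem, for some $l$ a product of $l$ of them has spectral radius greater than $e^{\gamma lT}$.

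The set $\cP(\D_N)$ is invariant under relabeling, so all permutations in this product can be moved to the end. The product is then the propagator of a schedule followed by one permutation. If $m$ is the order of that permutation, the $m$th power of the product is the propagator of a schedule on $[0,mlT]$. Its steps have length at least $\tau$. Repeating it periodically proves the last assertion of (ii). The first assertion now follows from (\ref{easy}).
\end{proof}

\section{Generalizations}\label{gen}

A) Uniformly dissipative matrices. For $0<a<b$, let $\cF_N$ be defined by
\[
\hat\D+\hat\D^\top\le-2aI,\qquad \|\hat\D\|\le b .
\]
Up to a fixed change of basis, which does not affect $\chi$, these are the bounded time-dependent couplings of \cite[Section 3B]{Med}. The conditions
\[
M+M^\top\le-2aP,\qquad\begin{pmatrix}bP&M\\ M^\top&bP\end{pmatrix}\ge0
\]
define an admissible cone that contains all pairs (\ref{PM}) of this class. Its model system embeds in (\ref{var}) through $\hat\D^\top=U\oplus(-aI)$. By Lemma~\ref{dual}, $\chi(\cF_N)=\Lambda(\cF_N)$ for all $N\ge n+1$.

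\medskip\noindent
B) Smoothly varying weights. The classes in Theorem~\ref{class} are convex. Smoothing a schedule in time keeps it in the class and changes its propagator over a finite interval arbitrarily little. Hence the theorem remains true for smooth schedules.

\medskip\noindent
C) Local motion. On a lattice, the permutations need not move oscillators far. Take an unstable schedule on a periodic lattice of side $m$, and view it as permuting the oscillators over fixed sites. On any periodic lattice whose side is a multiple of $m$, perform the same permutations in every cell of side $m$. Perturbations with spatial period $m$ evolve exactly as before. The instability thus persists on arbitrarily large lattices, with moves of bounded range and bounded frequency.

\medskip\noindent
D) Noise. Add to (\ref{var}) the term $\sigma(\Pi\otimes Q(t))\dot w_t$, where $w_t$ is a standard Brownian motion and $Q$ is bounded. Suppose that all matrices in $\cF$ are dissipative with rate $\gamma<0$ in a metric with $I\le H\le\kappa I$. It\^o's formula for $y^\top(I\otimes H)y$ gives
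\[
\limsup_{t\to\infty}N^{-1}\mathbb E|y_t|^2\le\frac{\kappa\sigma^2}{2|\gamma|}\sup_t|Q(t)|^2 .
\]
This coherence estimate holds even if the rewiring reacts to the past of the noise. By Theorem~\ref{class}, exponential stability of the deterministic class $\cF_{n+1}$ implies this estimate for $\cF_N$, with the same constants for all $N$.

\section{An example}\label{example}

Consider the Stuart--Landau network
\[
\dot z_j=(1+i\omega)z_j-(1+ic_2)|z_j|^2z_j+(1+ic_1)\sum_ld_{jl}(t)z_l,\qquad\omega\ne c_2 .
\]
Near the limit cycle write $z=e^{i(\omega-c_2)t}(1+u+iv)$. In this rotating frame, an eigenvalue $-\lambda$ of $\hat\D$ corresponds to the constant matrix
\[
A_\lambda=\begin{pmatrix}-2-\lambda&c_1\lambda\\-2c_2-c_1\lambda&-\lambda\end{pmatrix},
\qquad\det A_\lambda=\lambda(2p+q\lambda),
\]
where $p=1+c_1c_2$ and $q=1+c_1^2$. Synchrony is stable on all constant connected undirected networks exactly when $p\ge0$. This is the Benjamin--Feir condition. We assume it from now on.

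Let $0<a<b$. The coefficients are constant in the rotating frame, so a metric can be averaged over the cycle. Hence $\Lambda([-b,-a])<0$ exactly when $A_a$ and $A_b$ have a common strict quadratic Lyapunov function. By the theorem of Shorten and Narendra \cite{SN,SW}, two stable real $2\times2$ matrices $A_a,A_b$ have one if and only if neither $A_aA_b$ nor $A_aA_b^{-1}$ has a negative real eigenvalue.

The second product has none, because every $A_\lambda$ with $\lambda\in[a,b]$ is invertible. The first has none exactly when $\tr(A_aA_b)>-2\sqrt{\det A_a\det A_b}$. Since
\[
\tr(A_aA_b)=4(1+a)(1+b)-2p(a+b)-2qab,
\]
we find that $\Lambda([-b,-a])<0$ if and only if
\begin{equation}\label{SL}
\sqrt{b(2p+qa)}-\sqrt{a(2p+qb)}<2\sqrt{(1+a)(1+b)} .
\end{equation}
If the opposite strict inequality holds, the trace test also fails for $A_a-\gamma I$ and $A_b-\gamma I$ with small $\gamma>0$. In that case $\Lambda([-b,-a])>0$.

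The left side of (\ref{SL}) is at most $\sqrt{2p(b-a)}$, so (\ref{SL}) always holds when $p\le2$. When $p>2$, the opposite inequality holds for $b>2/(p-2)$ and small $a$. By Theorem~\ref{class}, synchrony is exponentially stable on all time-dependent undirected networks with nonnegative weights and nontrivial Laplacian spectrum in a compact subset of $(0,\infty)$ if and only if
\[
|c_1c_2|\le1 .
\]

This loss of stability can be invisible to commuting networks. Take $c_1=1/2$ and $c_2=4$, so that $p=3$. For a commuting family of symmetric matrices, (\ref{var}) splits into equations with matrices $A_{\lambda(t)}$. In the variables $\psi_1=v-4u$ and $\psi_2=v+2u$ these read
\[
\dot\psi_1=-\frac{\lambda(t)}{12}(19\psi_1+17\psi_2),\qquad
\dot\psi_2=-\Bigl(2+\frac{5\lambda(t)}{12}\Bigr)(\psi_2-\psi_1).
\]
If $\lambda(t)\ge a>0$, the norm $\max(18|\psi_1|,17|\psi_2|)$ decays at rate at least $\min(a/12,1/9)$. So every commuting symmetric family with a spectral gap synchronizes these oscillators, however its eigenvalues vary in time.

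Now place the same oscillators on a ring with nearest-neighbor weights $g>0$. The nontrivial Laplacian eigenvalues lie in $(0,4g]$, and the extreme ones tend to $0$ and $4g$. If $g\le1/2$, then (\ref{SL}) holds, and synchrony is stable for every $N$ under every sequence of permutations. If $g>1/2$, then $\Lambda(\D_N)$ is bounded below by a positive constant for large $N$. By Theorem~\ref{graph}(ii), on every sufficiently large ring some periodic sequence of permutations makes synchrony exponentially unstable. Yet at every instant the network is a ring, on which synchrony would be stable if the oscillators stayed in place.

\section{Discussion}

For a constant network, each eigenvalue of the coupling matrix may use its own Lyapunov function. For commuting networks, the modes remain separate, and a common norm for the equations $\dot w=(A+\lambda L)w$ is enough. Theorem~\ref{class} shows what changes when the eigenvectors move as well: the common norm must come from an inner product. The resulting test (\ref{msf}) involves one oscillator, and for undirected networks only the two ends of the spectral interval. No other Lyapunov function can improve it for the whole class. For periodic orbits on large homogeneous graphs, Theorem~\ref{graph} shows that even knowing the graph up to relabeling gives no asymptotic improvement.

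These results concern linear stability and the worst schedule. They do not say that a random schedule is almost surely unstable, and they give no useful bound on the network size or on the period in Theorem~\ref{graph}(ii). For a general invariant set, we have treated relabeling only through estimates uniform in $N$, although part (ii) applies to each periodic orbit in the set. We leave open whether part (ii) has an analogue for every chaotic attractor, and what replaces (\ref{diss}) for relabelings of strongly inhomogeneous graphs.

\section*{Appendix. Homogeneous sequences}

\emph{Lattices.} On $(\mathbb Z/m\mathbb Z)^k$, let $d_{ij}=\delta(j-i)$, where $\delta:\mathbb Z^k\to\R$ is fixed, has finite support and sums to zero. The diagonal entries of a fixed word are all equal and do not depend on $m$ for large $m$. This gives (H1). The Fourier transform splits $B_N$ into the Hermitian matrices $S+\lambda(\xi)E+\overline{\lambda(\xi)}E^\top$. Here $\lambda$ is the continuous symbol of $\delta$, and $\xi$ runs over the nonzero lattice frequencies. These become equidistributed as $m\to\infty$, which gives (H2).

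\medskip\noindent
\emph{Regular graphs.} Let $\D_N$ be a fixed multiple of the Laplacian of a $d$-regular graph, with $d\ge3$ fixed. Suppose that there are $o(N)$ cycles of each fixed length, and that all nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}+o(1)$. Random regular graphs have these properties with probability tending to one; the second is Friedman's theorem \cite{Fri}.

The first property gives (H1). By \cite{McK}, it also implies that the adjacency spectrum has a limiting density that is positive on $(-2\sqrt{d-1},2\sqrt{d-1})$. So a positive proportion of the eigenvalues of $\hat\D_N$ lies near each end of its spectrum. The largest eigenvalue of $S+\lambda(E+E^\top)$ is convex in $\lambda$ and is therefore maximal at one of these ends. This gives (H2).

\medskip\noindent
\emph{Simple groups.} Let $d_{ij}=\delta(i^{-1}j)$ on a nonabelian finite simple group of order $N$. The weights $\delta$ may be arbitrary, provided that they sum to zero and $\|\D_N\|$ stays bounded. Left translations commute with $\D_N$. They act nontrivially, hence faithfully, on every nonzero invariant subspace of $\one^\perp$. By Jordan's theorem, a finite subgroup of $GL_m(\mathbb C)$ has a normal abelian subgroup whose index is bounded in terms of $m$. The dimensions of these subspaces therefore tend to infinity with $N$, which is (H3).

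\begin{thebibliography}{99}
\bibitem{PC} L.M.~Pecora and T.L.~Carroll, Master stability functions for synchronized coupled systems, Phys. Rev. Lett. 80, 2109 (1998).
\bibitem{Boc} S.~Boccaletti et al., Synchronization in dynamical networks: evolution along commutative graphs, Phys. Rev. E 74, 016102 (2006).
\bibitem{ZS} Y.~Zhang and S.H.~Strogatz, Designing temporal networks that synchronize under resource constraints, Nat. Commun. 12, 3273 (2021).
\bibitem{Jet} R.~Jeter, A.~Boateng, M.~Porfiri and I.~Belykh, Rate-selective synchronization in switching networks: when timing meets structure, arXiv:2611.03355.
\bibitem{SBR} D.J.~Stilwell, E.M.~Bollt and D.G.~Roberson, SIAM J. Appl. Dyn. Syst. 5, 140--156 (2006).
\bibitem{Gho} D.~Ghosh et al., The synchronized dynamics of time-varying networks, Phys. Rep. 949, 1--63 (2022).
\bibitem{WC} C.W.~Wu and L.O.~Chua, IEEE Trans. Circuits Syst. I 42, 430--447 (1995).
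\bibitem{BBH} V.N.~Belykh, I.V.~Belykh and M.~Hasler, Physica D 195, 159--187 (2004).
\bibitem{Med} G.S.~Medvedev, Synchronization of coupled stochastic limit cycle oscillators, Phys. Lett. A 374, 1712--1720 (2010); arXiv:0911.5520.
\bibitem{DM} W.P.~Dayawansa and C.F.~Martin, IEEE Trans. Automat. Control 44, 751--760 (1999).
\bibitem{BFT} H.~Bercovici, C.~Foias and A.~Tannenbaum, Structured interpolation theory, Oper. Theory Adv. Appl. 47, 195--220 (1990).
\bibitem{KS} A.~Kharitenko and C.W.~Scherer, On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities, IEEE Trans. Automat. Control 69 (2024).
\bibitem{SVL} A.~Sundararajan, B.~Van Scoy and L.~Lessard, Analysis and design of first-order distributed optimization algorithms over time-varying graphs, IEEE Trans. Control Netw. Syst. 7, 1597--1608 (2020).
\bibitem{CH} S.~Colla and J.M.~Hendrickx, Automatic performance estimation for decentralized optimization, IEEE Trans. Automat. Control 68 (2023).
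\bibitem{LS} W.~Lohmiller and J.-J.E.~Slotine, Automatica 34, 683--696 (1998).
\bibitem{CGHV} E.~Cs\'oka, B.~Gerencs\'er, V.~Harangi and B.~Vir\'ag, Random Structures Algorithms 47, 284--303 (2015).
\bibitem{SZ} P.D.~Seymour and T.~Zaslavsky, Averaging sets: a generalization of mean values and spherical designs, Adv. Math. 52, 213--240 (1984).
\bibitem{BW} M.A.~Berger and Y.~Wang, Bounded semigroups of matrices, Linear Algebra Appl. 166, 21--27 (1992).
\bibitem{SN} R.N.~Shorten and K.S.~Narendra, Int. J. Adapt. Control Signal Process. 16, 709--728 (2002).
\bibitem{SW} R.~Shorten, F.~Wirth, O.~Mason, K.~Wulff and C.~King, Stability criteria for switched and hybrid systems, SIAM Rev. 49, 545--592 (2007).
\bibitem{Fri} J.~Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195, no.~910 (2008).
\bibitem{McK} B.D.~McKay, Linear Algebra Appl. 40, 203--216 (1981).
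\end{thebibliography}
\end{document}
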